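\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,bm}

\newcommand{\F}{\mathbb{F}_3}
\newcommand{\Pm}{P_{e,\max}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\tpsi}{\tilde{\bm{\psi}}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\maj}{maj}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\sloppy

\title{On the Best Constant in the ``Umbrella'' Bound\\ at Rates Approaching $\vartheta(\rho)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dalai's umbrella bound says that, on a discrete memoryless channel, codes with at least $2e^{n\vartheta(\rho)}$ words have error exponent at most $2\rho\,\vartheta(\rho)$. We lower the constant $2\rho$ to $2\rho-2+1/\rho$ for all $\rho\geq1$, and to $2\rho-2$ for $\rho\geq8$. The value $2\rho-2$ cannot be lowered further at rates approaching $\vartheta(\rho)$: for every $\rho>1$ and $0<\epsilon<1$ we construct a channel, and codes of rate at least $\vartheta(\rho)+n^{-\epsilon}$, whose exponent is at least $(2\rho-2-\epsilon)\vartheta(\rho)$. The improved bounds also apply to the reliability function. Whether they are tight at a fixed rate above $\vartheta(\rho)$ remains open.
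\end{abstract}

\section{Introduction}

Little is known about the probability of error of optimal codes just above the zero-error capacity $C_0$ of a channel \cite{shannon}. Dalai \cite{umbrella} obtained a general bound in this region by extending Lov\'asz's method \cite{lovasz}. He introduced a function $\vartheta(\rho)$, which decreases from the cut-off rate to Lov\'asz's bound on $C_0$, and showed that the error exponent is at most $2\rho\,\vartheta(\rho)$ at rates above $\vartheta(\rho)$. For pairwise reversible channels the coefficient 2 is not needed. The method was later related to the sphere-packing bound \cite{dalai13}, combined with the Elias bound and applied to other distances \cite{elias}, and combined with linear programming for typewriter channels \cite{typewriter}.

The coefficient 2 looks like a weakness of the proof. It appears because two codewords may be distinguished with an exponent almost twice their Bhattacharyya distance, and this requires their joint type to be far from symmetric. When $C_0=0$, the same coefficient arises in the analysis at rate zero, and there it disappears as soon as the number of codewords tends to infinity. This is Berlekamp's theorem \cite{sgb2}. The reason is that every large code contains two words with a nearly symmetric joint type \cite{komlos}, \cite{bondaschi}. One would expect the coefficient to disappear from the umbrella bound too, once the number of codewords exceeds $e^{n\vartheta(\rho)}$ by an unbounded factor.

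In this paper we show that it does not, even when the factor is $\exp(n^{1-\epsilon})$, and we determine how much can be saved. Section~\ref{sec:bound} replaces the constant $2\rho$ by $2\rho-2+1/\rho$ for every channel, and by $2\rho-2$ if $\rho\geq8$. Section~\ref{sec:example} gives channels which come arbitrarily close to $2\rho-2$ at rate $\vartheta(\rho)+n^{-\epsilon}$. So, for $\rho\geq8$, the best constant at such rates is exactly $2\rho-2$. The channels depend on $\rho$ and $\epsilon$ but not on the block-length. Their codewords carry out a fault-tolerant computation, which forces any two confusable words to differ in one direction in almost all positions.

The rates of our codes tend to $\vartheta(\rho)$. We do not determine the best constant for a fixed rate strictly above $\vartheta(\rho)$.

\section{Basic notions}

\subsection{Codes and representations}
Let $W(y|x)$ be a discrete memoryless channel (DMC) with finite alphabets. A code of block-length $n$ consists of $M$ words $\bx_1,\ldots,\bx_M$, not necessarily distinct, and a decoder. Its rate is $(\log M)/n$, with natural logarithms. We write $P_{e|m}$ for the probability of error of message $m$, and $\Pm=\max_mP_{e|m}$. The reliability function $E(R)$ is the upper limit of $-\frac1n\log\Pm$ for the best codes of rate at least $R$. Two words are \emph{confusable} if some output has positive probability under both.

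Let $\bm\psi_x$ be the unit vector with components $\sqrt{W(y|x)}$. For $\rho\geq1$, a \emph{representation of degree $\rho$} is a family of unit vectors $\tpsi_x$ such that
\begin{equation}
|\tpsi_x^\dagger\tpsi_{x'}|\leq(\bm\psi_x^\dagger\bm\psi_{x'})^{1/\rho}\quad\text{for all }x,x'.
\end{equation}
Following \cite{umbrella}, we set
\begin{equation}
\vartheta(\rho)=\min_{\{\tpsi_x\},\,\bm f}\ \max_x\ \log\frac{1}{|\tpsi_x^\dagger\bm f|^2},
\end{equation}
where the \emph{handle} $\bm f$ is a unit vector. One has $C_0\leq\vartheta(\rho)$. We assume throughout that $\vartheta(\rho)>0$, and we put
\begin{equation}
\tau=\rho\,\vartheta(\rho).
\end{equation}

\subsection{The umbrella inequality}
Let $\bm\Psi_m$ and $\tilde{\bm\Psi}_m$ be the Kronecker products of the vectors $\bm\psi_x$ and $\tpsi_x$ along $\bx_m$, for an optimal representation. After a change of phases, each $\tilde{\bm\Psi}_m$ has scalar product at least $e^{-n\vartheta(\rho)/2}$ with $\bm f^{\otimes n}$. Hence $\|\sum_m\tilde{\bm\Psi}_m\|^2\geq M^2e^{-n\vartheta(\rho)}$, and
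\[
\sum_{m\neq m'}(\bm\Psi_m^\dagger\bm\Psi_{m'})^{1/\rho}\geq M^2e^{-n\vartheta(\rho)}-M.
\]
If $M\geq2e^{n\vartheta(\rho)}$, Jensen's inequality gives
\begin{equation}
\frac1{M^2}\sum_{m\neq m'}\bm\Psi_m^\dagger\bm\Psi_{m'}\geq2^{-\rho}e^{-n\tau}.
\label{eq:umbrella}
\end{equation}
This is an averaged form of \cite[Th.~1]{umbrella}. The exponent $2\tau$ is obtained from it by keeping the largest term and using $\Pm\geq\frac14(\bm\Psi_m^\dagger\bm\Psi_{m'})^2$. We will use the whole sum.

\section{A lower umbrella}
\label{sec:bound}

For $\vartheta(\rho)\leq R\leq\tau$, define
\begin{equation}
U(R)=\begin{cases}2\tau-2R&\text{if }R\leq\tau/8,\\ 2\tau-2R+R^2/\tau&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}
\label{th:bound}
For any DMC, any $\rho\geq1$ and any $R\in[\vartheta(\rho),\tau]$, there is a constant $A$ such that every code with $M\geq2e^{nR}$ words satisfies
\begin{equation}
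\Pm\geq(n+2)^{-A}e^{-nU(R)}.
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor:bound}
We have $E(R)\leq U(R)$ for $\vartheta(\rho)<R\leq\tau$. Moreover, every sequence of codes with $M\geq2e^{n\vartheta(\rho)}$ has error exponent at most $(2\rho-2+1/\rho)\vartheta(\rho)$, and at most $(2\rho-2)\vartheta(\rho)$ if $\rho\geq8$.
\end{corollary}

The proof has two steps. First, \eqref{eq:umbrella} forces an event in which a list of $L$ codewords cannot be told apart. Second, if $L$ is large, this event need only occur on part of the block, because the other coordinates may fail to resolve the list. The first step is a Fano-type inequality of order $1/2$ (compare \cite{benbassat}). The second adapts the idea behind the straight-line bound \cite{sgb1}.

Given a code and an output $\by$, sort the likelihoods $W^{(n)}(\by|\bx_m)$ as $w_1(\by)\geq\cdots\geq w_M(\by)$, and put
\begin{equation}
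S_i=\sum_{\by}w_i(\by),\qquad D_L=\log\frac{M}{LS_L}.
\end{equation}
Since $\sum_iS_i=M$ and $S_i$ is non-increasing, $D_L\geq0$. The average probability of error is at least $\sum_{i\geq2}S_i/M$, so
\begin{equation}
\Pm\geq\frac{(L-1)S_L}{M}\geq\frac12e^{-D_L},\qquad L\geq2.
\label{eq:direct}
\end{equation}
In this section, the constants in $O(\cdot)$ do not depend on $n$ or on the code.

\begin{lemma}
\label{lem:list}
Let $\vartheta(\rho)\leq R\leq\tau$ and $M=\lceil2e^{nR}\rceil$. Every code with $M$ words has an $L\in\{2,\ldots,M\}$ such that
\begin{equation}
D_L\leq2n(\tau-R)+\log L+O(\log(n+2)).
\label{eq:DL}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $X=\sum_{i\geq2}\sqrt{S_i/M}$. By the Cauchy--Schwarz inequality and $S_1\leq M$,
\begin{align*}
\sum_{m\neq m'}\bm\Psi_m^\dagger\bm\Psi_{m'}&=\sum_{i\neq j}\sum_{\by}\sqrt{w_i(\by)w_j(\by)}\\
&\leq\sum_{i\neq j}\sqrt{S_iS_j}\leq M(2X+X^2).
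\end{align*}
So \eqref{eq:umbrella} gives $2X+X^2\geq\zeta$, where $\zeta=2^{1-\rho}e^{-n(\tau-R)}$. As $\zeta\leq1$, we get $X\geq\zeta/3$. Since $\sum_{i=2}^M1/i\leq\log M$, some $L\geq2$ satisfies $L\sqrt{S_L/M}\geq\zeta/(3\log M)$. Then $e^{-D_L}\geq\zeta^2/(9L\log^2M)$.
\end{IEEEproof}

Let $\bar P(n,M)$ be the least average probability of error of a code of block-length $n\geq0$ with $M$ words.

\begin{lemma}
\label{lem:split}
Consider a code of block-length $n\geq1$ and an $L$ with $D=D_L<\infty$. If $L'=\lfloor L/(2D+4)\rfloor\geq1$, then for every integer $0\leq n'\leq n$
\begin{equation}
\Pm\geq\frac{e^{-(1-n'/n)D-2}}{2D+4}\,\bar P(n',L').
\end{equation}
\end{lemma}

\begin{IEEEproof}
Define a probability distribution by $Q(m,\by)=w_L(\by)/(LS_L)$ if $m$ is among the first $L$ messages in the ordering for $\by$, and $Q(m,\by)=0$ otherwise. Then $Q(m|\by)\leq1/L$ and $Q(m,\by)\leq W^{(n)}(\by|\bx_m)/(LS_L)$. The entropy of $m$ is at most $\log M$, so
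\[
\mathbb E_Q\log\frac{Q(\by|m)}{W^{(n)}(\by|\bx_m)}\leq D.
\]
For a set $T$ of coordinates, let
\[
\xi_T=\log\frac{Q(\by_T|m)}{\prod_{t\in T}W(y_t|x_{m,t})}.
\]
Han's inequality \cite{han} says that the average entropy of $\by_T$, over all $T$ of a given size, is at least $|T|/n$ times the entropy of $\by$. We apply it for each $m$, and note that the logarithm of the denominator is additive in $t$. This yields a set $T$ of size $n-n'$ with $\mathbb E_Q\xi_T\leq D'$, where $D'=(1-n'/n)D$.

The negative part of $\xi_T$ has mean at most $\mathbb E_Qe^{-\xi_T}\leq1$, so its positive part has mean at most $D'+1$. By Markov's inequality, the event $\xi_T\leq D'+2$ has probability at least $1/(D'+2)$, and hence at least $\pi=1/(D+2)$. Let $\mu(m,\by_T)$ be the restriction of $Q(m,\by_T)$ to this event. Let $P_e(m,\by_T)$ be the true probability of error given $m$ and $\by_T$. Then
\begin{equation}
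\Pm\geq\sum_mQ(m)P_{e|m}\geq e^{-D'-2}\sum_{m,\by_T}\mu(m,\by_T)P_e(m,\by_T).
\label{eq:change}
\end{equation}

Call $\by_T$ good if $\mu(\by_T)\geq\pi Q(\by_T)/2>0$. The good values have total $\mu$-mass at least $\pi/2$. The bound $Q(m|\by)\leq1/L$ implies $Q(m|\by_T)\leq1/L$, so for good $\by_T$ we have $\mu(m|\by_T)\leq2/(\pi L)\leq1/L'$. Such a distribution is a mixture of uniform distributions on sets of $L'$ messages. For fixed $\by_T$, the decoder acts as a decoder for the other $n'$ coordinates. Therefore $\sum_m\mu(m|\by_T)P_e(m,\by_T)\geq\bar P(n',L')$, and the lemma follows from \eqref{eq:change}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:bound}]
Call $(R,E)$ a \emph{converse pair} if, for some $A$, every code with $n\geq0$ and $M\geq2e^{nR}$ has $\Pm\geq(n+2)^{-A}e^{-nE}$. The case $n=0$ is trivial, since then $\Pm\geq1/2$. Discarding words, we may always assume $M=\lceil2e^{nR}\rceil\leq3e^{nR}$. By \eqref{eq:direct} and Lemma~\ref{lem:list} with $R=\tau$, the pair $(\tau,\tau)$ is a converse pair.

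We claim that if $\vartheta(\rho)\leq R\leq R'\leq\tau$ and $(R',E')$ is a converse pair, then so is $(R,E)$ with
\begin{equation}
E=\max_{0\leq\lambda\leq R}\left[\Big(1-\frac{\lambda}{R'}\Big)(2\tau-2R+\lambda)+\frac{\lambda}{R'}E'\right].
\label{eq:step}
\end{equation}
Take $L$ from Lemma~\ref{lem:list}, so that $D=D_L=O(n)$, and define $L'$ as in Lemma~\ref{lem:split}. If $L'<4$, then $L=O(n)$, and \eqref{eq:direct} and \eqref{eq:DL} give the term $\lambda=0$ of \eqref{eq:step}.

Otherwise, let $n'$ be the largest integer with $4e^{n'R'}\leq L'$, and put $\lambda=n'R'/n$. Since $L'\leq3e^{nR}$, we have $0\leq\lambda\leq R$ and $n'\leq n$. Also $\log L\leq n\lambda+O(\log(n+2))$. In a code with $L'$ words, the best $\lceil L'/2\rceil\geq2e^{n'R'}$ words each have probability of error at most twice the average. Hence $\bar P(n',L')\geq\frac12(n+2)^{-A}e^{-n'E'}$, where $A$ is the constant of the pair $(R',E')$. Lemma~\ref{lem:split} and \eqref{eq:DL} now give
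\begin{multline*}
-\log\Pm\leq n\Big(1-\frac{\lambda}{R'}\Big)(2\tau-2R+\lambda)\\+n\frac{\lambda}{R'}E'+O(\log(n+2)),
\end{multline*}
which proves the claim.

For $(R',E')=(\tau,\tau)$, the bracket in \eqref{eq:step} equals $2\tau-2R+\lambda(2R-\lambda)/\tau$. So $(R,2\tau-2R+R^2/\tau)$ is a converse pair for all $R\in[\vartheta(\rho),\tau]$. If $\vartheta(\rho)\leq R\leq\tau/8$, we may use this at rate $\tau/2$ and apply the claim again, with $(R',E')=(\tau/2,5\tau/4)$. The bracket becomes
\[
2\tau-2R+\lambda\left(\frac{4R-2\lambda}{\tau}-\frac12\right)\leq2\tau-2R.
\]
This proves the theorem. The corollary follows by approaching $R$ from below, where $U$ is continuous, and by taking $R=\vartheta(\rho)$.
\end{IEEEproof}

\section{Channels that approach the bound}
\label{sec:example}

\begin{theorem}
\label{th:example}
For every $\rho>1$ and $0<\epsilon<1$ there is a DMC with $\vartheta(\rho)=C_0>0$ which, for all large $n$, has a code such that
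\begin{align}
\log M&\geq n\vartheta(\rho)+n^{1-\epsilon},\label{eq:size}\\
\Pm&\leq e^{-n(2\rho-2-\epsilon)\vartheta(\rho)}.\label{eq:error}
\end{align}
\end{theorem}

Let $c_\epsilon(\rho)$ be the supremum of $\limsup_n(-\log\Pm)/(n\vartheta(\rho))$ over all DMCs and all sequences of codes that satisfy \eqref{eq:size}. Applying Theorem~\ref{th:example} with arbitrarily small values of its parameter $\epsilon$, and using Corollary~\ref{cor:bound}, we obtain the following.

\begin{corollary}
For $\rho>1$ and $0<\epsilon<1$,
\begin{equation}
2\rho-2\leq c_\epsilon(\rho)\leq2\rho-2+1/\rho,
\end{equation}
and $c_\epsilon(\rho)=2\rho-2$ when $\rho\geq8$.
\end{corollary}

The idea of the construction is as follows. Each input symbol contains a ``question'' and an ``answer''. If two symbols are confusable, the difference of their answers is a noisy copy of a prescribed function of the difference of their questions. A representation with negative scalar products shows that $\vartheta(\rho)$ counts only the answers and not the questions. We then feed answers into later questions, so that two confusable codewords compute the first nonzero entry of the difference of their messages. The result determines the direction in which the two words differ.

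\subsection{Two auxiliary facts}
Both facts are standard, see \cite{kls} and \cite{pippenger}, and we include short proofs.

\begin{lemma}
\label{lem:poly}
For $0<\delta<1$ there is $c>0$ such that, for all large $k$, some real polynomial $p$ of degree at most $\delta k$ satisfies $p(0)=1$ and $|p(w)|\leq e^{-ck}$ for $w=1,\ldots,k$.
\end{lemma}

\begin{IEEEproof}
Fix $0<\gamma<\delta/2$ with $\gamma\log(e/\gamma)<\delta\sqrt\gamma$. Let $u=\lceil\gamma k\rceil$ and $t=\lfloor\delta k/2\rfloor$. With $T_t$ the Chebyshev polynomial, set
\[
p(w)=\frac{T_t\big(\frac{k+u-2w}{k-u}\big)}{T_t\big(\frac{k+u}{k-u}\big)}\prod_{i=1}^u\Big(1-\frac wi\Big).
\]
This vanishes at $1,\ldots,u$. For integers $u<w\leq k$, the numerator has modulus at most 1, and the product has modulus $\binom{w-1}{u}\leq(ek/u)^u$. The denominator is at least $\frac12\big(\frac{\sqrt k+\sqrt u}{\sqrt k-\sqrt u}\big)^t\geq\frac12e^{2t\sqrt{u/k}}$. So $\frac1k\log|p(w)|\leq\gamma\log(e/\gamma)-\delta\sqrt\gamma+o(1)$, uniformly in $w$.
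\end{IEEEproof}

\begin{lemma}
\label{lem:sampler}
Let $0<\delta\leq1/32$ and $d=\lceil3/\delta\rceil$. For every $N\geq1$ there is a map $\sigma:[N]\times[d]\to[N]$ with the following property. For each $B\subseteq[N]$ with $|B|\leq2\delta N$, at most $\delta N$ indices $u$ have $\sigma(u,v)\in B$ for $d/2$ or more values of $v$.
\end{lemma}

\begin{IEEEproof}
Choose $\sigma$ uniformly at random. For fixed $B$, each $u$ is of this kind with probability at most $2^d(2\delta)^{d/2}\leq2^{-d}$, independently. More than $\delta N$ such indices occur with probability at most $2^N2^{-d\delta N}\leq4^{-N}$. There are at most $2^N$ sets $B$.
\end{IEEEproof}

\subsection{The channel}
We choose the parameters in this order.
\begin{enumerate}
\item Take $0<\delta\leq1/32$ with $4\delta(2\rho-1)<\epsilon$. Let $c$ and $d$ be as in Lemmas~\ref{lem:poly} and~\ref{lem:sampler}.
\item Take an integer $\Lambda\geq2$ with $c\Lambda\geq d\log3$.
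\item Take an integer $b\geq2$ so large that Lemma~\ref{lem:poly} applies to $k=\Lambda b$ and $\log b/\log k>1-\epsilon$. Put $r=bd$.
\item Take a large integer $q$, to be specified below.
\end{enumerate}
The polynomial of Lemma~\ref{lem:poly} then satisfies
\begin{equation}
|p(w)|\leq3^{-r},\qquad w=1,\ldots,k.
\label{eq:small}
\end{equation}

Write $\F=\{0,1,-1\}$, $\wt$ for the Hamming weight and $\bm1$ for the all-ones vector. For a vector $v$ over $\F$, let $\lead(v)$ be its first nonzero entry, with $\lead(0)=0$. Let $\maj(v)$ be $1$ or $-1$ if more than half of the entries have that value, and $0$ otherwise. Splitting $a\in\F^r$ into $b$ blocks $a^{(1)},\ldots,a^{(b)}$ of length $d$, define
\begin{equation}
g(a)=\lead\big(\maj(a^{(1)}),\ldots,\maj(a^{(b)})\big).
\end{equation}
Two pairs $(a,z),(a',z')\in\F^r\times\F^k$ are \emph{compatible} if they are equal, or if
\begin{equation}
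a\neq a'\quad\text{and}\quad\wt\big(z'-z-g(a'-a)\bm1\big)\leq\delta k.
\label{eq:compatible}
\end{equation}
The relation is symmetric because $g(-a)=-g(a)$. Note that compatible pairs with $a=a'$ have $z=z'$.

The channel inputs are the quadruples
\[
x=(a,z,\ell,j)\in\F^r\times\F^k\times\F\times[q].
\]
We call $a$ the question, $z$ the answer and $\ell$ the label. There are $K=3^{r+k+1}q$ inputs. Two inputs are \emph{adjacent} if $(a,z,\ell)\neq(a',z',\ell')$ and $(a,z),(a',z')$ are compatible. Orient each adjacent pair, as $x\to x'$ if $\ell'-\ell=1$ and arbitrarily if $\ell=\ell'$.

For each arc $x\to x'$ there is one output symbol. Its probability is
\begin{equation}
\alpha=1/K\ \text{ given }x,\qquad\beta=Kq^{-2\rho}\ \text{ given }x',
\end{equation}
and zero given any other input. Since $\rho>1$, we have $\beta\leq\alpha$ for large $q$. Each input lies on fewer than $K$ arcs, and its remaining probability goes to an output of its own. Thus, for $x\neq x'$, the product $\bm\psi_x^\dagger\bm\psi_{x'}$ is $\sqrt{\alpha\beta}=q^{-\rho}$ if they are adjacent and zero otherwise.

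\begin{lemma}
\label{lem:theta}
This channel has $\vartheta(\rho)=C_0=\log(3^kq)$.
\end{lemma}

\begin{IEEEproof}
The $3^kq$ inputs with $a=0$ and $\ell=0$ are pairwise non-adjacent, so $C_0\geq\log(3^kq)$. It remains to find a representation of this value.

Let $\omega=e^{2\pi\mathrm i/3}$. For $\xi\in\F^k$ we have $\wt(\xi)=\frac13\sum_i(2-\omega^{\xi_i}-\omega^{-\xi_i})$. Since $p$ has degree at most $\delta k$, it follows that
\[
p(\wt(\xi))=\sum_{z\in\F^k}\nu(z)\,\omega^{\xi\cdot z}
\]
for a real even function $\nu$ supported on $\wt(z)\leq\delta k$. Define a real even function $\kappa$ on $\F^r\times\F^k$ by
\[
\kappa(a,z)=\begin{cases}1\{z=0\}&\text{if }a=0,\\ \nu(z-g(a)\bm1)&\text{if }a\neq0.\end{cases}
\]
Let $H$ be the matrix with entries $\kappa(a'-a,z'-z)$. It has unit diagonal and vanishes on incompatible pairs. Its eigenvectors are the characters $(\eta,\xi)\in\F^r\times\F^k$, with eigenvalues
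\[
1+p(\wt(\xi))\sum_{a\neq0}\omega^{\eta\cdot a+g(a)\,\xi\cdot\bm1}.
\]
For $\xi\neq0$ these are positive, by \eqref{eq:small}. For $\xi=0$ they equal $3^r$ if $\eta=0$, and $0$ otherwise. Hence $H\succeq3^{-k}J$, where $J$ denotes the all-ones matrix. In particular, all entries of $H$ have modulus at most 1.

Now define a matrix on the channel inputs by
\begin{multline*}
G(x,x')=\tfrac1q\,\kappa(a'-a,z'-z)\\+1\{(a,z,\ell)=(a',z',\ell')\}\big(1\{j=j'\}-\tfrac1q\big).
\end{multline*}
The second term is positive semidefinite, so $G\succeq J/(3^kq)$. Moreover, $G$ has unit diagonal, vanishes on distinct non-adjacent inputs, and has modulus at most $1/q=(q^{-\rho})^{1/\rho}$ on adjacent ones. Let $\{\bm e_x\}$ have Gram matrix $G-J/(3^kq)$. Then $\tpsi_x=((3^kq)^{-1/2},\bm e_x)$ is a representation of degree $\rho$, and the handle $\bm f=(1,\bm0)$ gives it the value $\log(3^kq)$.
\end{IEEEproof}

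\subsection{The code}
Given $n\geq k$, choose $h$ with $k^h\leq n<k^{h+1}$, and take a complete ordered $b$-ary tree of height $h$. To each node at height $i\geq1$ assign its own set of $k^{i-1}$ coordinates of the block. This is possible because $k\geq2b$, so that
\[
\sum_{i=1}^hb^{h-i}k^{i-1}\leq2k^{h-1}\leq n.
\]

A message consists of a \emph{seed} $s\in\F^{b^h}$, answers $z_1,\ldots,z_n\in\F^k$ and indices $j_1,\ldots,j_n\in[q]$, all chosen freely. It gives each node at height $i$ a \emph{string} of length $k^i$. The leaves get the symbols of $s$ in order, and any other node gets the concatenation of the answers in its coordinates.

The codeword has symbols $x_t=(a_t,z_t,\ell_t,j_t)$, with questions and labels defined as follows.
\begin{itemize}
\item Let $t$ be the $u$-th coordinate of a node at height $i$, and take $\sigma$ from Lemma~\ref{lem:sampler} with $N=k^{i-1}$. For each of the $b$ children in order, the corresponding block of $a_t$ lists the symbols of that child's string in positions $\sigma(u,1),\ldots,\sigma(u,d)$.
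\item If $t$ belongs to no node, then $a_t=0$.
\item The sequence $\ell_1,\ldots,\ell_n$ is the string of the root, repeated periodically.
\end{itemize}
By Lemma~\ref{lem:theta},
\[
\log M=n\vartheta(\rho)+b^h\log3.
\]
Since $b^h>n^{\log b/\log k}/b$, condition \eqref{eq:size} holds for large $n$.

\begin{lemma}
\label{lem:onesided}
Suppose two distinct messages have confusable codewords $\bx,\bx'$. Then $x_t\to x'_t$ in at least $(1-4\delta)n$ coordinates, or $x'_t\to x_t$ in at least $(1-4\delta)n$ coordinates.
\end{lemma}

\begin{IEEEproof}
In every coordinate $x_t$ and $x'_t$ are equal or adjacent, so $(a_t,z_t)$ and $(a'_t,z'_t)$ are compatible. For a node $v$, let $\Delta_v$ be the part of $s'-s$ on the leaves below $v$. We prove two statements by induction on the height.
\begin{enumerate}
\item[(i)] If $\Delta_v=0$, the two strings at $v$ are equal.
\item[(ii)] If $\Delta_v\neq0$, the second string minus the first equals $\lead(\Delta_v)$ in all but a fraction $2\delta$ of the positions.
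\end{enumerate}
Both are clear at the leaves. Let $v$ have height $i\geq1$ and put $N=k^{i-1}$. If $\Delta_v=0$, the children's strings agree. Then the questions at $v$ agree, and so do the answers.

If $\Delta_v\neq0$, let $v^*$ be the first child with $\Delta_{v^*}\neq0$, so that $\lead(\Delta_{v^*})=\lead(\Delta_v)$. By (i), the blocks of $a'_t-a_t$ read from earlier children are zero. By (ii) and Lemma~\ref{lem:sampler}, the block read from $v^*$ has majority $\lead(\Delta_v)$ for all but $\delta N$ coordinates $t$ of $v$. In each such coordinate $g(a'_t-a_t)=\lead(\Delta_v)\neq0$. Thus $a_t\neq a'_t$, and by \eqref{eq:compatible} at most $\delta k$ entries of $z'_t-z_t$ differ from $\lead(\Delta_v)$. In total at most $\delta Nk+N\delta k=2\delta k^i$ positions are wrong, which completes the induction.

If $s=s'$, then (i) shows that all questions, answers and labels agree; coordinates outside the tree have $a_t=a'_t=0$. No coordinate is then adjacent, so $\bx=\bx'$ and the two messages coincide. Hence $s\neq s'$, and (ii) holds at the root. Each position of the root's string is used as a label at most $2n/k^h$ times. So $\ell'_t-\ell_t=\lead(s'-s)\in\{1,-1\}$ in at least $(1-4\delta)n$ coordinates. In all of them $x_t$ and $x'_t$ are adjacent, with the same orientation.
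\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:example}]
It remains to prove \eqref{eq:error}. Lemma~\ref{lem:onesided} implies that the codewords are distinct, so $M\leq K^n$. Take two confusable codewords, with $n_+$ coordinates oriented one way and $n_-$ the other way. In each of these coordinates they have exactly one common output, and in the rest they are equal. Therefore
\begin{multline*}
\sum_{\by}\min\{W^{(n)}(\by|\bx),W^{(n)}(\by|\bx')\}\\=\min\{\alpha^{n_+}\beta^{n_-},\alpha^{n_-}\beta^{n_+}\}\leq\beta^{(1-4\delta)n}.
\end{multline*}
With maximum likelihood decoding, the union bound gives $\Pm\leq K^n\beta^{(1-4\delta)n}$. As $q\to\infty$, both $\log K$ and $\vartheta(\rho)$ are $\log q+O(1)$, so
\[
\frac{(1-4\delta)\log(1/\beta)-\log K}{\vartheta(\rho)}\longrightarrow2\rho-2-4\delta(2\rho-1).
\]
The limit exceeds $2\rho-2-\epsilon$, and we fix $q$ large enough.
\end{IEEEproof}

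\section{Connections with other results}

We first compare with the zero-rate theory. If $C_0=0$, all words are confusable, and by Koml\'os's theorem \cite{komlos}, \cite{bondaschi} any code with $M\to\infty$ has a confusable pair whose joint type is nearly symmetric. Lemma~\ref{lem:onesided} shows that this has no analogue at a positive zero-error capacity, even for $M\geq\exp(nC_0+n^{1-\epsilon})$. The oriented outputs that turn this asymmetry into a larger exponent are modelled on the ternary unilateral channel of \cite{sgb2}.

It was conjectured in \cite{umbrella} that optimal representations have non-negative scalar products. For ordinary graphs this restriction leads to Szegedy's variant of the theta function \cite{szegedy}, which can differ from Lov\'asz's, so a counterexample is not surprising. In our construction the negative signs cannot be avoided.

\begin{proposition}
For the channel of Section~\ref{sec:example}, no optimal representation of degree $\rho$ has $\tpsi_x^\dagger\tpsi_{x'}\geq0$ for all $x,x'$.
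\end{proposition}

\begin{IEEEproof}
Suppose one does, with handle $\bm f$. Let $I_a$ be the set of the $\theta=3^kq$ inputs with question $a$ and label 0. Their vectors are orthonormal and satisfy $|\tpsi_x^\dagger\bm f|^2\geq1/\theta$. So $\bm f$ is a combination of them with coefficients of modulus $\theta^{-1/2}$. For $a\neq a'$ this gives
\[
1=\bm f^\dagger\bm f\leq\frac1\theta\sum_{x\in I_a,\,x'\in I_{a'}}\tpsi_x^\dagger\tpsi_{x'}\leq1,
\]
where the last step is the Cauchy--Schwarz inequality. Thus $\tpsi_x^\dagger\tpsi_{x'}/\theta$ is a probability distribution on adjacent pairs in $I_a\times I_{a'}$. Write $z(x)$ for the answer in $x$, and consider the unit vectors
\[
\bm v_a=(\theta k)^{-1/2}\bigoplus_{i=1}^k\sum_{x\in I_a}\omega^{z(x)_i}\tpsi_x.
\]
The product $\bm v_a^\dagger\bm v_{a'}$ is the mean of $\omega^{z(x')_i-z(x)_i}$ under that distribution, with $i$ uniform. By \eqref{eq:compatible}, $\|\bm v_{a'}-\omega^{g(a'-a)}\bm v_a\|^2\leq3\delta$. Take the questions $0$, $a'=(\bm1,0,\ldots,0)$ and $a''=(\bm1,\bm1,0,\ldots,0)$, written in blocks. Then $g(a')=g(a'')=g(a''-a')=1$, and the triangle inequality gives $\sqrt3=|\omega^2-\omega|\leq3\sqrt{3\delta}$. This contradicts $\delta\leq1/32$.
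\end{IEEEproof}

The compatibility relation is a noisy non-local box. The idea of wiring such boxes to compute a function of two distant inputs comes from van Dam \cite{vandam} and, with majority votes against noise, from Brassard et al.\ \cite{brassard}. Here the two inputs are two codewords, and the noise is worst-case, so we restore the signal by sampling as in \cite{pippenger}. Signed weights are familiar both for non-signalling distributions \cite{degorre} and in eigenvalue bounds for intersecting families \cite{wilson}. What Lemma~\ref{lem:theta} adds is that the boxes we need cost nothing in $\vartheta(\rho)$ beyond the answers they carry.

Two questions remain. The first is the exact value of $c_\epsilon(\rho)$ for $1<\rho<8$. The second is whether $n^{1-\epsilon}$ in \eqref{eq:size} can be replaced by a positive multiple of $n$. Our construction does not achieve this, because each level of the tree uses $\Lambda$ times as many coordinates as the level below. It does restrict any attempt in the other direction: a bound with a constant below $2\rho-2$ cannot hold for all channels at rates $\vartheta(\rho)+n^{-\epsilon}$, for any fixed $\epsilon>0$.

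\end{document}
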